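\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SEW}{\mathrm{SeqSEW}}

\title{A Short Proof of the Sparsity Regret Bounds\\ for Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sparsity regret bound of \citet{Ger13} for online linear regression, for the same fully automatic algorithm and with the same constants. The main difficulty is that a new observation may fall outside the range for which the learning rate was tuned. Earlier analyses replace it with a clipped surrogate and then estimate the error. We instead analyse each round at the learning rate of the \emph{next} round, which is always valid for the true observation. The potential is then at most a convex combination of its previous value and $\sqrt e$, so it never exceeds $\sqrt e$. A change of variables turns this into a sparsity bound. With a different prior, the same argument removes the restarts and the iterated-logarithm factor, as asked in the original paper. We also recover the risk bounds for random and fixed design.
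\end{abstract}

\section{Introduction}

A linear model with many more coefficients than observations can still be learned when few of the coefficients matter. \citet{Ger13} showed that this needs no probabilistic assumption. On every data sequence, an exponentially weighted forecaster predicts almost as well as any linear combination of $d$ base forecasters. Up to logarithms, its regret is proportional to the number of non-zero coefficients of that combination. The forecaster knows neither the horizon nor the size of the data, and this is what later yields adaptation to an unknown noise level in the stochastic setting.

In this paper we prove these results from convexity and one-variable calculus. We first recall the bound, then describe the existing arguments and the steps that we remove from them.

\subsection{The Sparsity Regret Bound}

Let $R_T(\bu)$ be the regret against $\bu\in\R^d$ after $T$ rounds, $M$ the largest absolute value of an observation, and $G_T$ the trace of the empirical Gram matrix (see Section~\ref{sec:setting}). Put
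\[
L_T=\ln\bigl(e+\sqrt{G_T}\,\bigr)\qquad\text{and}\qquad A_T=2+\log_2L_T .
\]
Theorem~10 of \citet{Ger13} states that the parameter-free algorithm $\SEW^*_*$ satisfies, for all data sequences, all $T\ge1$ and all $\bu\in\R^d$,
\begin{equation}\label{eq:main}
R_T(\bu)\le 128M^2\norm{\bu}_0L_T+32M^2A_T\norm{\bu}_0\ln\Bigl(1+\frac{\norm{\bu}_1}{\norm{\bu}_0}\Bigr)+(1+9M^2)A_T .
\end{equation}
This is our Theorem~\ref{thm:main}.

\subsection{Previous Works on Observations of Unknown Range}

The square loss is $1/(8B^2)$-exp-concave on $[-B,B]$, which makes exponential weighting easy to analyse when a bound $B$ on the observations is known \citep{KW99,CL06}. Otherwise the learning rate $\eta_t$ is tuned from the past, and exp-concavity at rate $\eta_t$ can fail when $|y_t|$ sets a new record.

\citet[Lemma~9]{Ger13} deals with this in three stages. He telescopes the normalized logarithm of the total weight through an auxiliary potential, following \citet{ACG02}. He then replaces $y_t$ with a clipped version, applies exp-concavity to that version, and bounds the resulting cross terms. Finally, he uses the duality formula for the Kullback--Leibler divergence to reach a PAC-Bayesian inequality.

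The closest later arguments concern other algorithms, and they also go through surrogate observations. \citet{MHE22} run exponential weights on clipped observations, following \citet{Cut19}. \citet{KVB25} project each observation onto a convex set in their analysis and apply a lemma of \citet{REGK14} on decreasing learning rates. In another direction, \citet{QRZ24} obtain refined sparsity regret bounds when the set of inputs is known in advance, an assumption that \eqref{eq:main} does not make.

\subsection{An Analysis Without Surrogate Observations}

The rate $\eta_{t+1}$ is computed after $y_t$ is seen, so the loss of round $t$ is always $\eta_{t+1}$-exp-concave. The forecaster cannot use that rate at round $t$, but the proof can. With $\theta=\eta_{t+1}/\eta_t$, the natural potential then satisfies
\[
\Phi_t\le\theta\,\Phi_{t-1}+(1-\theta)\sqrt e .
\]
This one inequality accounts for both the change of rate and the unexpectedly large observation. No observation is clipped, so there are no cross terms. We need no auxiliary potential, no separate lemma on decreasing rates, and no Kullback--Leibler divergence.

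The recursion uses the elementary bound $x^\theta\le\theta x+1-\theta$. \citet{Win17} applies this bound to varying learning rates, after a similar step of \citet{GSE14}. He discards the factor $\theta$ in front of $x$ and adds a penalty to the algorithm for rounds that exceed the estimated range. A convex combination with the same coefficient also appears in the update rule of \citet{OLL17}. Our contribution is to lower the rate \emph{before} analysing the round and to keep the factor $\theta$, so that record observations need no separate treatment.

The remaining ingredients are known, and we prove them where they are used. The heavy-tailed prior and its translation inequality are due to \citet{DT08}. The algorithms, the comparison between clipped and unclipped base forecasts, and the summation over restarts are those of \citet{Ger13}.

\subsection{Outline of the Paper}

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:fixed} and~\ref{sec:auto} contain the whole proof of \eqref{eq:main}, and Section~\ref{sec:norestart} gives a smaller bound without restarts. Section~\ref{sec:stoch} states the consequences for the stochastic setting, which are proved in the appendix.

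\section{Setting and Notations}\label{sec:setting}

A dictionary $\bphi=(\varphi_1,\dots,\varphi_d):\cX\to\R^d$ is given. At round $t=1,2,\dots$, the forecaster sees $x_t\in\cX$, announces $\widehat y_t\in\R$, and then sees $y_t\in\R$. Nothing is assumed about the sequence $(x_t,y_t)$. We write
\begin{gather*}
R_T(\bu)=\sum_{t=1}^T(y_t-\widehat y_t)^2-\sum_{t=1}^T\bigl(y_t-\bu\cdot\bphi(x_t)\bigr)^2,\\
M=\max_{1\le t\le T}|y_t|,\qquad G_t=\sum_{s=1}^t\sum_{j=1}^d\varphi_j(x_s)^2 .
\end{gather*}
The point of $[-B,B]$ nearest to $z\in\R$ is denoted by $[z]_B$. The number of non-zero coordinates of $\bu$ is $\norm{\bu}_0$, and $\norm{\bu}_1=\sum_j|u_j|$. For $a>0$ we set
\[
H(\bu,a)=\norm{\bu}_0\ln\Bigl(1+\frac{a\norm{\bu}_1}{\norm{\bu}_0}\Bigr),\qquad H(\bzero,a)=0 .
\]
For every $k\ge0$ such that $a\le e^k$, we have
\begin{equation}\label{eq:H}
\sum_{j=1}^d\ln(1+a|u_j|)\le H(\bu,a)\le k\norm{\bu}_0+H(\bu,1).
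\end{equation}
The first inequality is the concavity of the logarithm, applied on the support of $\bu$. The second follows from $1+az\le e^k(1+z)$ for $z\ge0$.

\section{Sparsity Regret Bounds for Individual Sequences}

All the forecasters below are built from the algorithm of Figure~\ref{fig:algo}. The sparsity prior $\pi_\tau$ of scale $\tau>0$ has the density
\[
q_\tau(\bu)=\prod_{j=1}^d\frac{3}{2\tau\,(1+|u_j|/\tau)^4}.
\]
Its coordinates are independent and centered. Their variance is $\tau^2$, because the substitution $w=z/(1+z)$ gives $\int_0^\infty3z^2(1+z)^{-4}\,\dd z=\int_0^13w^2\,\dd w=1$. The algorithm $\SEW^*(\pi_\tau)$ is the one called $\SEW^*_\tau$ by \citet{Ger13}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Parameter}: a probability distribution $\pi$ on $\R^d$.

\medskip
\textbf{At round} $t\ge1$:
\begin{enumerate}
\item Set $B_t=\max_{s<t}|y_s|$, with $B_1=0$, and $g_t(\bu)=[\bu\cdot\bphi(x_t)]_{B_t}$.
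\item If $B_t=0$, let $p_t=\pi$. Otherwise set $\eta_t=1/(8B_t^2)$ and let $p_t$ be the probability distribution
\[
p_t(\dd\bu)\propto\exp\Bigl(-\eta_t\sum_{s<t}\bigl(y_s-g_s(\bu)\bigr)^2\Bigr)\,\pi(\dd\bu).
\]
\item Predict $\widehat y_t=\int g_t\,\dd p_t$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm $\SEW^*(\pi)$.}\label{fig:algo}
\end{figure}

If $M=0$, all predictions vanish and $R_T\le0$, so the regret bounds of this section are trivial. We assume $M>0$ in their proofs.

\subsection{Unknown Range of the Observations and Fixed Prior Scale}\label{sec:fixed}

The case $\pi=\pi_\tau$, $w=1$ of the next result is Proposition~5 of \citet{Ger13}.

\begin{proposition}\label{prop:fixed}
Let $\tau>0$ and $0<w\le1$, and suppose that $\pi\ge w\,\pi_\tau$ as measures. Then $\SEW^*(\pi)$ satisfies, for all $T\ge1$ and $\bu\in\R^d$,
\[
R_T(\bu)\le32M^2H(\bu,1/\tau)+\tau^2G_T+\bigl(5+8\ln(1/w)\bigr)M^2 .
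\]
\end{proposition}

We deduce it from a bound on one exponential moment of the regret.

\begin{lemma}\label{lem:key}
For every prior $\pi$ and every sequence with $M>0$, the algorithm $\SEW^*(\pi)$ satisfies
\[
\int_{\R^d}\exp\Bigl(\frac{R_T(\bu)}{8M^2}\Bigr)\,\pi(\dd\bu)\le e^{5/8}.
\]
\end{lemma}

\begin{proof}[Proof (of Lemma~\ref{lem:key})]
Let $r_t(\bu)=(y_t-\widehat y_t)^2-(y_t-g_t(\bu))^2$ and $S_t=r_1+\dots+r_t$. These are bounded functions of $\bu$. Let $t^*$ be the first round with a non-zero observation, and put
\[
\Phi_t=\int e^{\eta_{t+1}S_t}\,\dd\pi\qquad(t\ge t^*).
\]
For $t\le t^*$ we have $g_t=\widehat y_t=0$, so $\Phi_{t^*}=1$. Now let $t>t^*$. The forecaster's losses do not depend on $\bu$, so $p_t$ has density $e^{\eta_tS_{t-1}}/\Phi_{t-1}$ with respect to $\pi$.

For all $a\in[-B_t,B_t]$ we have $|y_t-a|\le2B_{t+1}$, that is, $\eta_{t+1}(y_t-a)^2\le1/2$. Hence the function $h(a)=e^{-\eta_{t+1}(y_t-a)^2}$ is concave on this interval, since
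\[
h''(a)=2\eta_{t+1}\bigl(2\eta_{t+1}(y_t-a)^2-1\bigr)h(a)\le0 .
\]
Jensen's inequality $\int h(g_t)\,\dd p_t\le h(\widehat y_t)$ and the bound $r_t\le(y_t-\widehat y_t)^2$ give, respectively,
\begin{equation}\label{eq:round}
\int e^{\eta_{t+1}r_t}\,\dd p_t\le1\qquad\text{and}\qquad e^{\eta_{t+1}r_t}\le\sqrt e .
\end{equation}
Let $\theta=\eta_{t+1}/\eta_t\in(0,1]$. By convexity, $e^{\eta_{t+1}S_{t-1}}\le\theta e^{\eta_tS_{t-1}}+1-\theta$. Multiplying by $e^{\eta_{t+1}r_t}$, integrating against $\pi$, and using \eqref{eq:round}, we get
\begin{equation}\label{eq:rec}
\Phi_t\le\theta\,\Phi_{t-1}\int e^{\eta_{t+1}r_t}\,\dd p_t+(1-\theta)\int e^{\eta_{t+1}r_t}\,\dd\pi
\le\theta\,\Phi_{t-1}+(1-\theta)\sqrt e .
\end{equation}
By induction, $\Phi_T\le\sqrt e$.

It remains to compare $R_T$ with $S_T$. Clipping $\bu\cdot\bphi(x_t)$ to an endpoint of $[-B_t,B_t]$ increases its distance to $y_t$ only if $y_t$ lies beyond that endpoint. In that case $(y_t-g_t(\bu))^2=(B_{t+1}-B_t)^2\le B_{t+1}^2-B_t^2$. In every case, therefore,
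\[
\bigl(y_t-g_t(\bu)\bigr)^2\le\bigl(y_t-\bu\cdot\bphi(x_t)\bigr)^2+B_{t+1}^2-B_t^2 .
\]
Summing gives $R_T\le S_T+M^2$. As $\eta_{T+1}=1/(8M^2)$, the integral in the lemma is at most $e^{1/8}\Phi_T\le e^{5/8}$.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:fixed})]
Fix $\bu$, and write $\eta=1/(8M^2)$ and $H=H(\bu,1/\tau)$. The inequality $1+|a+b|\le(1+|a|)(1+|b|)$ and \eqref{eq:H} show that $q_\tau(\bu+\bv)\ge e^{-4H}q_\tau(\bv)$ for all $\bv$. The difference $R_T(\bu+\bv)-R_T(\bu)$ is a linear form in $\bv$ minus $\sum_t(\bv\cdot\bphi(x_t))^2$, so its mean under $\pi_\tau$ is $-\tau^2G_T$. By Lemma~\ref{lem:key}, a translation of the variable, and Jensen's inequality,
\begin{align*}
e^{5/8}&\ge w\int e^{\eta R_T(\bu+\bv)}q_\tau(\bu+\bv)\,\dd\bv\\
&\ge we^{-4H}\int e^{\eta R_T(\bu+\bv)}q_\tau(\bv)\,\dd\bv
\;\ge\; we^{-4H}e^{\eta(R_T(\bu)-\tau^2G_T)} .
\end{align*}
Take logarithms and multiply by $8M^2$.
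\end{proof}

\begin{remark}
Suppose that the algorithm is run with a constant threshold $B\ge M$ and a constant rate $\eta\le1/(8B^2)$. Then \eqref{eq:rec} holds with $\theta=1$, starting from $\Phi_0=1$, and $R_T\le S_T$. The same proof gives $R_T(\bu)\le(4/\eta)H(\bu,1/\tau)+\tau^2G_T$ for the prior $\pi_\tau$, which is Proposition~1 of \citet{Ger13}.
\end{remark}

\subsection{The Fully Automatic Algorithm}\label{sec:auto}

The algorithm $\SEW^*_*$ chooses $\tau$ by a doubling trick. Let $\gamma_t=\ln(1+\sqrt{G_t})$ and $t_{-1}=0$. For $k\ge0$, let $t_k$ be the first $t>t_{k-1}$ with $\gamma_t>2^k$, or $+\infty$ if there is none. Regime $k$ consists of the rounds $t_{k-1}<t\le t_k$. It is played by a fresh copy of $\SEW^*(\pi_{\tau_k})$ with $\tau_k=1/(e^{2^k}-1)$, which sees only the data of that regime.

\begin{theorem}[{\citealp[Theorem~10]{Ger13}}]\label{thm:main}
For all $T\ge1$, all $(x_1,y_1),\dots,(x_T,y_T)\in\cX\times\R$ and all $\bu\in\R^d$, the algorithm $\SEW^*_*$ satisfies
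\[
R_T(\bu)\le128M^2\norm{\bu}_0L_T+32M^2A_T\,H(\bu,1)+(1+9M^2)A_T ,
\]
where $L_T=\ln(e+\sqrt{G_T})$ and $A_T=2+\log_2L_T$.
\end{theorem}

\begin{proof}
Let $m$ be the regime containing $T$, and stop it at time $T$. Then $2^{m-1}\le L_T$. This is clear if $m=0$, and otherwise $2^{m-1}<\gamma_{t_{m-1}}\le L_T$. Hence $\sum_{k=0}^m2^k\le4L_T$ and $m+1\le A_T$.

Fix $k\le m$. The last round of regime $k$ adds at most $4M^2$ to the regret, because $|y_t|$ and $|\widehat y_t|$ are at most $M$. Every earlier round $t$ of this regime has $\gamma_t\le2^k$, that is, $\tau_k^2G_t\le1$. Apply Proposition~\ref{prop:fixed} with $w=1$ to these earlier rounds, if there are any, and then \eqref{eq:H} with $1/\tau_k\le e^{2^k}$. The regret over regime $k$ is thus at most
\[
32M^2\bigl(2^k\norm{\bu}_0+H(\bu,1)\bigr)+1+9M^2 .
\]
Summing over $k=0,\dots,m$ proves the theorem.
\end{proof}

\subsection{A Fully Automatic Algorithm Without Restarts}\label{sec:norestart}

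After his Theorem~10, \citet{Ger13} asks whether the factor $A_T$ and the restarts can be avoided. Both can, by averaging the prior over its scale. Mixing over a geometric grid is a standard device, used for the square loss by \citet{MHE22} among others. We add a point mass at the origin and set
\[
\overline\pi=\tfrac12\,\delta_{\bzero}+\sum_{k\ge1}2^{-k-1}\,\pi_{e^{-k}} .
\]

\begin{theorem}\label{thm:norestart}
For all data sequences, all $T\ge1$ and all $\bu\in\R^d$, the algorithm $\SEW^*(\overline\pi)$ satisfies
\[
R_T(\bu)\le76M^2\norm{\bu}_0L_T+32M^2H(\bu,1)+11M^2+1 .
\]
\end{theorem}

Since $A_T\ge2$, this bound is always smaller than \eqref{eq:main}.

\begin{proof}
For $\bu=\bzero$, keep only the point mass in Lemma~\ref{lem:key}. This gives $R_T(\bzero)\le(5+8\ln2)M^2\le11M^2$.

For $\bu\ne\bzero$, let $k=\lceil L_T\rceil\le2L_T$ and apply Proposition~\ref{prop:fixed} with $\tau=e^{-k}$ and $w=2^{-k-1}$. Here $\tau^2G_T\le1$ and $8\ln(1/w)\le6(k+1)$, so \eqref{eq:H} gives
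\[
R_T(\bu)\le32M^2\bigl(k\norm{\bu}_0+H(\bu,1)\bigr)+1+(11+6k)M^2 .
\]
Finally, $32k\norm{\bu}_0+6k\le38k\norm{\bu}_0\le76\norm{\bu}_0L_T$.
\end{proof}

\section{Adaptivity to the Unknown Variance in the Stochastic Setting}\label{sec:stoch}

The risk bounds of \citet{Ger13} follow from Proposition~\ref{prop:fixed} by the usual online-to-batch conversion \citep{Lit89,CCG04}, as in his paper. Given a sample of size $T$ with responses $Y_1,\dots,Y_T$, run $\SEW^*(\pi_\tau)$ through it with $\tau=1/\sqrt{dT}$, and put
\[
\widetilde f_t(x)=\int[\bu\cdot\bphi(x)]_{B_t}\,p_t(\dd\bu),\qquad V_T=\E\Bigl[\max_{1\le t\le T}Y_t^2\Bigr].
\]

\subsection{Regression Model With Random Design}

Let $(X_t,Y_t)_{t\le T}$ be independent copies of a pair $(X,Y)$. Let $f(x)=\E[Y\mid X=x]$ and $\norm{h}_{L^2}^2=\E[h(X)^2]$. The estimator is $\widehat f_T=\frac1T\sum_{t=1}^T\widetilde f_t$.

\begin{theorem}[{\citealp[Theorem~12]{Ger13}}]\label{thm:random}
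If $\E[Y^2]<\infty$ and the $\varphi_j$ are measurable with $\norm{\varphi_j}_{L^2}<\infty$, then
\begin{align*}
\E\norm{f-\widehat f_T}_{L^2}^2\le{}&\inf_{\bu\in\R^d}\Bigl\{\norm{f-\bu\cdot\bphi}_{L^2}^2+\frac{32V_T}{T}H\bigl(\bu,\sqrt{dT}\,\bigr)\Bigr\}\\
&+\frac1{dT}\sum_{j=1}^d\norm{\varphi_j}_{L^2}^2+\frac{5V_T}{T}.
\end{align*}
\end{theorem}

\begin{corollary}[{\citealp[Corollary~14]{Ger13}}]\label{cor:gauss}
Suppose in addition that $f$ is bounded and that, for some $\sigma>0$, the noise $\varepsilon=Y-f(X)$ satisfies $\E e^{\lambda\varepsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Then Theorem~\ref{thm:random} holds with $V_T$ replaced by $2\norm{f}_\infty^2+4\sigma^2\ln(2eT)$.
\end{corollary}

The infimum runs over all of $\R^d$, and the estimator does not use $\sigma$. These are the two properties with which \citet{Ger13} answered the questions of \citet{DT12}.

\subsection{Regression Model With Fixed Design}

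Now let $Y_t=f(x_t)+\varepsilon_t$, where the $x_t$ are deterministic and the $\varepsilon_t$ are i.i.d., centered and square-integrable. Write $\norm{h}_T^2=\frac1T\sum_th(x_t)^2$. At a design point $x$, let $\widehat f_T(x)$ be the average of $\widetilde f_t(x)$ over the rounds with $x_t=x$. Elsewhere let $\widehat f_T=0$.

\begin{theorem}[{\citealp[Theorem~16]{Ger13}}]\label{thm:fixeddesign}
In this model,
\[
\E\norm{f-\widehat f_T}_T^2\le\inf_{\bu\in\R^d}\Bigl\{\norm{f-\bu\cdot\bphi}_T^2+\frac{32V_T}{T}H\bigl(\bu,\sqrt{dT}\,\bigr)\Bigr\}+\frac{G_T}{dT^2}+\frac{5V_T}{T}.
\]
\end{theorem}

\appendix
\section{Proofs for the Stochastic Setting}

\begin{proof}[Proof (of Theorems~\ref{thm:random} and~\ref{thm:fixeddesign})]
In both models $V_T\le\sum_t\E[Y_t^2]<\infty$ and $|\widetilde f_t|\le\max_{s\le T}|Y_s|$, so all the expectations below are finite. Fix $\bu$. Proposition~\ref{prop:fixed} holds for every realization of the sample, hence
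\begin{equation}\label{eq:exp}
\E R_T(\bu)\le32V_T\,H\bigl(\bu,\sqrt{dT}\,\bigr)+\frac{\E G_T}{dT}+5V_T .
\end{equation}
The function $\widetilde f_t$ depends only on the first $t-1$ pairs. The noise at round $t$ is centered given these pairs and the current input. When the squares in $R_T(\bu)$ are expanded, the terms linear in the noise therefore have mean zero, and the squared noise terms cancel.

For random design, $X_t$ is independent of $\widetilde f_t$, so
\[
\frac{\E R_T(\bu)}{T}=\frac1T\sum_{t=1}^T\E\norm{f-\widetilde f_t}_{L^2}^2-\norm{f-\bu\cdot\bphi}_{L^2}^2
\ge\E\norm{f-\widehat f_T}_{L^2}^2-\norm{f-\bu\cdot\bphi}_{L^2}^2
\]
by convexity of the square. For fixed design, convexity within each group of equal design points gives
\[
\frac{\E R_T(\bu)}{T}=\frac1T\sum_{t=1}^T\E\bigl(f(x_t)-\widetilde f_t(x_t)\bigr)^2-\norm{f-\bu\cdot\bphi}_T^2
\ge\E\norm{f-\widehat f_T}_T^2-\norm{f-\bu\cdot\bphi}_T^2 .
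\]
Combine each inequality with \eqref{eq:exp}, using $\E G_T=T\sum_j\norm{\varphi_j}_{L^2}^2$ for random design, and take the infimum over $\bu$.
\end{proof}

\begin{proof}[Proof (of Corollary~\ref{cor:gauss})]
Let $\varepsilon_t=Y_t-f(X_t)$. Chernoff's bound and a union bound give $\mathbb P(\max_t\varepsilon_t^2>z)\le\min\{1,2Te^{-z/(2\sigma^2)}\}$. Integrating over $z>0$ yields $\E[\max_t\varepsilon_t^2]\le2\sigma^2\ln(2eT)$. The claim follows from $Y_t^2\le2\norm{f}_\infty^2+2\varepsilon_t^2$.
\end{proof}

\end{document}
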